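# Non-stationary Delayed Online Convex Optimization: From Path-length to Every Variation Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic regret bounds for online convex optimization (OCO) with arbitrary delays have so far measured the comparators by their path-length $P_T$. The best of them is $\tilde O(\sqrt{\bar dT(P_T+1)})$, where $T$ is the horizon and $\bar d$ is the average delay. We replace the path-length with the variation profile $N_u(\epsilon)$, the least number of time intervals on each of which the comparators stay within distance $\epsilon$ of one another. On a decision set of diameter $D$, our algorithm Pool-OGD has dynamic regret $O(\int_0^DW(N_u(\epsilon))\,d\epsilon)$, where $W(N)\le\sqrt{2\bar dTN}$ is an explicit function of the delays. It needs no knowledge of the horizon, the delays or the profile. We prove a matching lower bound for every delay sequence, every profile and every decision set. Consequently, $P_T$ can be replaced by the $p$-variation for any $p<2$, which can reduce the bound by a polynomial factor. At $p=2$ exactly one logarithm is lost, and for $p>2$ the exponent changes. We also give a bandit variant in which the delays cost only an additive term of optimal order.

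## 1 Introduction

In online convex optimization (OCO), a player picks $x_t$ from a convex set $\mathcal K\subseteq\mathbb R^n$ in each of $T$ rounds and pays $f_t(x_t)$, where the convex function $f_t$ is chosen by an adversary. When feedback is delayed, the player learns about $f_t$ only at the end of round $t+d_t-1$, for some integer $d_t\ge1$. When the environment also changes, the natural measure of performance is the dynamic regret (Zinkevich, 2003) against a sequence $u=(u_1,\dots,u_T)\in\mathcal K^T$,
$$\mathrm{DR}(u)=\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^Tf_t(u_t).$$

Write $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$, and let $\bar d$ and $d$ be the average and maximum delay. The Mild-OGD algorithm of Wan et al. (2023) has dynamic regret $O(\sqrt{dT(P_T+1)})$, which improves to $O(\sqrt{\bar dT(P_T+1)})$ if feedback arrives in order. Qiu et al. (2026) and Jacobsen et al. (2026) obtained the second bound, up to logarithmic factors, for any order of arrival.

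However, the path-length charges a thousand small oscillations as much as one move that is a thousand times larger, although the oscillations are much easier to compete with. Likewise, two delay sequences with the same average can differ greatly in difficulty. This paper determines how the comparators and the delays jointly govern the dynamic regret.

We describe the comparators by their *variation profile*. For $\epsilon>0$, let $N_u(\epsilon)$ be the least number of intervals in a partition of $[T]$ such that $\|u_s-u_t\|\le\epsilon$ whenever $s$ and $t$ lie in the same interval. We describe the delays by the windows $I_t=\{t,\dots,\min\{t+d_t-1,T\}\}$ and the function
$$W(N)=\max\Big\{\sum_{t=1}^T\min\big\{1,\sqrt{\nu(I_t)}\big\}\ :\ \nu\in\mathbb R_+^T,\ \nu([T])=N\Big\},\qquad N>0,\tag{1}$$
where $\nu(I)=\sum_{\tau\in I}\nu_\tau$. For $G$-Lipschitz losses on a set of diameter $D$, our results are as follows.

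- First, we propose pooled online gradient descent (Pool-OGD), which guarantees
$$\mathrm{DR}(u)=O\Big(G\int_0^DW(N_u(\epsilon))\,d\epsilon\Big)$$
for all delays and all comparators. This is always $O(\sqrt{\bar dT(P_T+1)})$. It can be $O(\sqrt{\bar dT})$ for comparators on which the path-length bound is of order $\bar d^{1/4}T^{3/4}$.
- Second, we show that this bound is optimal, up to a universal constant, for each delay sequence and each profile separately. In particular, we obtain the minimax rate for comparators of bounded weak $p$-variation, for every $p\ge1$.
- Third, we give a bandit variant, Pool-BGD. Its guarantee implies $O((\sqrt nT^{3/4}+\sqrt{\bar dT})\sqrt{P_T+1})$ for any order of arrival, which improves both bandit bounds of Wan et al. (2023).

For the upper bound, we write the comparator sequence as a mixture of piecewise-constant sequences, one per spatial scale. This calls for an algorithm whose regret against $N$ pieces is $O(W(N))$ for all $N$ at once. We build one in which each pending round freezes a fraction of the learner's state and releases it gradually while it waits.

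The lower bound meets a different obstacle. The maximizer in (1) depends on $N$, so the instances that are hard at different scales could be incompatible, and the integral could overstate the regret. We rule this out by constructing, for every delay sequence, one distribution of losses that is hard at all scales simultaneously.

Section 2 discusses earlier work, Section 3 states the algorithms and guarantees, Section 4 contains the proofs, and Section 5 concludes.

## 2 Related Work

We review work on delays and on dynamic regret, and then identify the ideas that we borrow.

### 2.1 Arbitrary Delays

Weinberger and Ordentlich (2002) handled a fixed delay by interleaving copies of a non-delayed algorithm. The BOLD reduction of Joulani et al. (2013) extends this to arbitrary delays by keeping a pool of copies. Quanrud and Khashabi (2015) obtained $O(\sqrt{\bar dT})$ static regret with a single copy of online gradient descent (OGD).

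Ryabchenko et al. (2026) obtained $O(\sqrt nT^{3/4}+\sqrt{\bar dT})$ static regret with bandit feedback. By skipping very late feedback, as in Thune et al. (2019) and Zimmert and Seldin (2020), they also reduced the delay term to $\min_{Q\subseteq[T]}\{|Q|+(\sum_{t\notin Q}d_t)^{1/2}\}$.

### 2.2 Dynamic Regret

Without delays, Zhang et al. (2018) attained the optimal $O(\sqrt{T(P_T+1)})$ bound by combining OGD experts with a meta-algorithm. Zhao et al. (2021) carried this design over to bandit feedback.

Finer measures of variation have been studied in the non-delayed setting. Zhang et al. (2023) and Jacobsen and Orabona (2024) expand the comparators in Haar wavelets. The bound of the latter implies, up to logarithmic factors, a $\sqrt T$ rate for comparators of bounded $2$-variation. Wang, Zhao and Zhou (2026) treat higher-order differences.

### 2.3 Additional Discussions

The results closest to ours are the path-length bounds of Wan et al. (2023), Qiu et al. (2026) and Jacobsen et al. (2026). The last two also cover unbounded domains and regret on subintervals, respectively, which we do not consider. To our knowledge, no earlier work characterizes delayed dynamic regret for general variation profiles.

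Several of our ingredients have precedents.

- Wang, Yang et al. (2026) reduce dynamic regret to switching regret by writing the comparators as the mean of a random piecewise-constant sequence in an enlarged domain. We use a multi-scale decomposition of this kind, following Dudley's chaining (see Gaillard and Gerchinovitz, 2015, for its use in online learning). We return from the enlarged domain by the reduction of Cutkosky and Orabona (2018).
- Our pool is a fractional relative of the one in BOLD. It skips late feedback, and its allocation rule is in the spirit of online primal-dual algorithms (Buchbinder and Naor, 2009).
- Our weight update adapts Prod with multiple learning rates (Gaillard et al., 2014).
- Our lower bound selects its scales by the discretization of quasi-concave functions from interpolation theory (Brudnyi and Krugljak, 1991).

## 3 Main Results

We list the assumptions, present Pool-OGD with its upper and lower bounds, and then turn to bandit feedback.

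### 3.1 Necessary Assumptions

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathcal B$ is the unit ball, and $\Pi$ denotes projection. The feedback of the rounds in $\mathcal F_t=\{k:k+d_k-1=t\}$ arrives, with time-stamps, at the end of round $t$.

**Assumption 1.** Each $f_t$ is convex, and its subgradients on $\mathcal K$ have norm at most $G$.

**Assumption 2.** The set $\mathcal K$ is compact and convex, contains the origin, and has diameter $D>0$.

The next assumption is used only with bandit feedback.

**Assumption 3.** We have $r\mathcal B\subseteq\mathcal K$ for some $r>0$, and $|f_t|\le M$ on $\mathcal K$. The losses and delays are fixed in advance.

A sequence has *at most $N$ pieces* if it changes value at most $N-1$ times. For $p\ge1$, the *weak $p$-variation* of $u$ is
$$V_p=\sup_{0<\epsilon\le D}(\epsilon/D)^p\,(N_u(\epsilon)-1).\tag{2}$$
The following lemma relates $W$ and $V_p$ to familiar quantities.

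**Lemma 1.**

1. For $c\ge1$, $W(N)\le W(cN)\le\sqrt c\,W(N)$. In particular, $W$ is continuous.
2. $\min\{T,\sqrt{NT}\}\le W(N)\le\min\{T,\sqrt{2\bar dTN}\}$.
3. If $d_t=d\le T$ for all $t$, then $W(N)\ge\frac13\min\{T,\sqrt{dTN}\}$.
4. $V_p\le D^{-p}\max_{t_0<\dots<t_m}\sum_i\|u_{t_i}-u_{t_{i-1}}\|^p\le P_T/D$.

### 3.2 Pooled Online Gradient Descent (Pool-OGD)

Pool-OGD has one expert $E^N$ for each $N\in\mathcal H=\{1,2,4,\dots\}$, and a meta-algorithm. In round $t$, the expert $E^N$ proposes a point $z_t^N\in\mathcal B$ and a weight $w_t^N\ge0$. The meta-algorithm averages the proposals into $z_t\in\mathcal B$.

The experts receive the feedback of round $t$ as a vector $\hat h_t$ with $\|\hat h_t\|\le\sigma$, where $\sigma\ge1$ is known. Their performance is measured with vectors $h_t$ satisfying $\|h_t\|\le1$. With full information, $\hat h_t=h_t$ and $\sigma=1$, and the distinction matters only in Section 3.3. We write $\mathcal E$ for a *residual*, meaning a finite sum of terms $\langle\hat h_k-h_k,q\rangle$ of the two kinds displayed in (7) and (11), up to constant factors. With full information, $\mathcal E=0$.

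#### 3.2.1 Pool-OGD: Expert-algorithm

We view an OGD iterate with learning rate $1/\mu$ as a mass $\mu$ located at a point. A pending round freezes part of this mass at the point that it used. Freezing a mass $m$ will keep the delay cost of that round to $O(1/m)$, so we call $1/m$ the *price* of the round. Pending rounds compete for mass, and their prices rise as they wait.

Formally, $E^N$ keeps a *pool* with mass $\kappa$, point $y\in\mathcal B$ and weight $w>0$. It also keeps a set $\mathcal O$ of *open* rounds. Each $k\in\mathcal O$ owns a *deposit* with mass $m_k$, point $z_k^N$ and weight $w_k^N$. There are two operations.

The operation $\mathrm{Pour}(m,z,w')$ merges a mass into the pool:
$$y\leftarrow\frac{\kappa y+mz}{\kappa+m},\qquad\ln w\leftarrow\frac{\kappa\ln w+m\ln w'}{\kappa+m},\qquad\kappa\leftarrow\kappa+m.\tag{3}$$
The operation $\mathrm{Close}(k,h,b)$ removes $k$ from $\mathcal O$, performs $\mathrm{Pour}(m_k,z_k^N,w_k^N)$, and then sets
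$$y\leftarrow\Pi_{\mathcal B}\Big(y-\frac h\kappa\Big),\qquad w\leftarrow w\Big(1+\frac{b-1/m_k}\kappa\Big).\tag{4}$$

Each round $k$ has a price $a_k\in[0,1/2]$. In round $t$, define $a_k(\nu)=\min\{1/2,\sqrt{a_k^2+\nu}\}$ for $k\in\mathcal O\cup\{t\}$, and $a_k(\nu)=a_k$ for all other $k<t$. Prices are raised until
$$\sum_{k\in\mathcal O\cup\{t\}:\ a_k(\nu)<1/2}\frac1{a_k(\nu)}\ \le\ \frac1N\sum_{k\le t}a_k(\nu).\tag{5}$$
A new round starts with $a_t=0$. Hence (5) holds at $\nu=1/4$ and fails for $\nu<\min\{1/4,4/t^2\}$.

**Algorithm 1 (Pool-OGD: Expert-algorithm $E^N$).** Start with $\mathcal O=\emptyset$, $\kappa=\mu_0=0$, $y=0$ and $w=1$. In round $t=1,2,\dots$:

1. Set $a_t=0$. Let $\nu_t$ be the smallest $\nu\in\{1/4,1/8,\dots\}$ satisfying (5), and replace every $a_k$ by $a_k(\nu_t)$.
2. Set $\Gamma_t=\sum_{k\le t}a_k$ and $\mu_t=\Gamma_t/N+\sigma\sqrt{t/N}$. Perform $\mathrm{Pour}(\mu_t-\mu_{t-1},0,1)$.
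3. For each $k\in\mathcal O$ in ascending order: if $a_k=1/2$, perform $\mathrm{Close}(k,0,-1)$. Otherwise perform $\mathrm{Pour}(m_k-1/a_k,z_k^N,w_k^N)$ and set $m_k=1/a_k$.
4. Set $z_t^N=y$. If $a_t=1/2$, set $w_t^N=0$. Otherwise open round $t$: add it to $\mathcal O$, set $w_t^N=w$ and $m_t=1/a_t$, and subtract $m_t$ from $\kappa$.
5. Submit $(z_t^N,w_t^N)$ and receive $z_t$. For each $k\in\mathcal F_t\cap\mathcal O$ in ascending order, perform $\mathrm{Close}(k,\hat h_k,\frac12\langle\hat h_k,z_k-z_k^N\rangle)$.

Lemma 2 below shows that the mass and weight of the pool stay positive.

**Theorem 1.** For any delays and any $v\in\mathcal B^T$ with at most $N$ pieces, Algorithm 1 satisfies
$$\sum_{t=1}^T\langle h_t,z_t^N-v_t\rangle\le49\,W(N)+3\sigma\sqrt{NT}+\mathcal E.$$

#### 3.2.2 Pool-OGD: Meta-algorithm

The experts maintain their own weights, so the meta-algorithm only averages, rescales and projects. Rescaling by $4D$ leaves room to decompose the comparators.

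**Algorithm 2 (Pool-OGD: Meta-algorithm).** Run the experts with $\sigma=1$. In round $t=1,2,\dots$:

1. Set $z_t=\sum_Nw_t^Nz_t^N/\sum_Nw_t^N$, or $z_t=0$ if all weights vanish.
2. Play $x_t=\Pi_{\mathcal K}(4Dz_t)$ and query $g_t\in\partial f_t(x_t)$. Let $e_t$ be the unit vector along $4Dz_t-x_t$, or $0$ if this difference vanishes.
3. Send $z_t$ to the experts, together with $\hat h_k=(g_k+Ge_k)/(2G)$ for each $k\in\mathcal F_t$.

By Lemma 2, $E^N$ opens no round while $t\le4N$, so it can be created when first needed. Round $t$ therefore involves $O(\log t)$ experts and one projection onto $\mathcal K$. Each expert spends $O(n+\log t)$ operations per pending round.

**Theorem 2.** Under Assumptions 1 and 2, for every $T$, every delay sequence and every $u\in\mathcal K^T$, Algorithm 2 satisfies
$$\mathrm{DR}(u)\le6000\,G\int_0^DW(N_u(\epsilon))\,d\epsilon.$$

The algorithm is deterministic, so the losses and delays may be chosen adaptively. We have not optimized the constants. The next theorem shows that knowing the delays and the profile in advance would not improve the order of the bound.

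**Theorem 3.** Fix any delay sequence and any $\mathcal K$ satisfying Assumption 2. There is a distribution over sequences of affine losses satisfying Assumption 1 with the following property. For every possibly randomized algorithm and every nonincreasing $\mathcal N:(0,D]\to[1,\infty)$,
$$\mathbb E\Big[\sup_{u\in\mathcal K^T:\ N_u\le\mathcal N}\mathrm{DR}(u)\Big]\ge\frac G{172}\int_0^DW(\mathcal N(\epsilon))\,d\epsilon.$$

Together, Theorems 2 and 3 identify which measures of variation can take the place of the path-length. In the following corollary, Pool-OGD attains every upper bound, and the constants in parts 1 and 2 depend only on $p$.

**Corollary 1.**

1. Let $1\le p<2$ and $V\ge0$. For every delay sequence, the minimax dynamic regret over $\{u:V_p\le V\}$ is $\Theta(GD\,W(V+1))$. In particular, $\mathrm{DR}(u)=O\big(GD\sqrt{\bar dT(V_p+1)}\big)$.
2. Let $V\ge1$ and $\bar dV\le T$. In the worst case over delays with average at most $\bar d$, the minimax dynamic regret over $\{u:V_p\le V\}$ is of order
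$$GD\cdot\begin{cases}\sqrt{\bar dTV},&1\le p<2,\\ \sqrt{\bar dTV}\,\ln\dfrac{eT}{\bar dV},&p=2,\\ T^{1-1/p}(\bar dV)^{1/p},&p>2.\end{cases}$$
3. For a nondecreasing $\varphi:(0,1]\to(0,1]$, define $V_\varphi$ by putting $\varphi(\epsilon/D)$ in place of $(\epsilon/D)^p$ in (2). A bound $O(GD\sqrt{\bar dT(V_\varphi+1)})$ is attainable for all horizons, delays and comparators if and only if $\int_0^1\varphi(x)^{-1/2}dx<\infty$.

**Remark 1 (gain over the path-length).** Take $\mathcal K=[0,1]$, $G=1$ and a constant delay $d$. Let $u$ alternate between $0$ and $N^{-1/2}$ on $N\ge2$ blocks of equal length. The integral in Theorem 2 is at most $W(1)+N^{-1/2}W(N)=O(\sqrt{dT})$. In contrast, $P_T\asymp\sqrt N$, so for $N\asymp T/d$ the bound $\sqrt{dT(P_T+1)}$ is of order $d^{1/4}T^{3/4}$.

One could instead apply the path-length bound to a smoother sequence $v$ and pay $\sum_t|u_t-v_t|$. A polynomial gap remains. Comparing rounds that are $T/N$ apart gives
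$$\frac T{2\sqrt N}\le2\sum_t|u_t-v_t|+\frac TNP_T(v).$$
For $N\asymp(T/d)^{2/3}$, every choice of $v$ therefore yields a bound of order at least $d^{1/3}T^{2/3}$.

**Remark 2 (gain over the average delay).** Let $T=k^3$. Give every $k$-th round the delay $k^2$, and all other rounds the delay $1$. Applying the proof of Lemma 1(2) to the two groups separately gives $W(N)\le3\sqrt{NT}$. Thus Pool-OGD has $O(\sqrt T)$ regret whenever $V_p=O(1)$ for a fixed $p<2$. Both $\sqrt{\bar dT}$ and the skipping bound of Section 2.1 are of order $T^{2/3}$ here.

### 3.3 Pooled Bandit Gradient Descent (Pool-BGD)

Suppose now that only the incurred loss is revealed. Fix $\delta\in(0,r)$ and let $\mathcal K_\delta=(1-\delta/r)\mathcal K$. Pool-BGD is Algorithm 2 with three changes.

- It sets $x_t=\Pi_{\mathcal K_\delta}(4Dz_t)$ and plays $\hat x_t=x_t+\delta s_t$, where the $s_t$ are independent and uniform on the unit sphere.
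- It replaces $g_t$ by the one-point estimator $\frac n\delta f_t(\hat x_t)s_t$ of Flaxman et al. (2005).
- It runs the experts with $\sigma=1+nM/(\delta G)$.

The blocking used by Wan et al. (2023) is unnecessary, because the prices do not depend on the noise level $\sigma$.

**Theorem 4.** Under Assumptions 1–3, for every fixed $u\in\mathcal K^T$, Pool-BGD satisfies
$$\mathbb E\Big[\sum_{t=1}^T\big(f_t(\hat x_t)-f_t(u_t)\big)\Big]\le6000\,G\int_0^DW(N_u(\epsilon))\,d\epsilon+\frac{500\,nM\sqrt T}\delta\int_0^D\sqrt{N_u(\epsilon)}\,d\epsilon+\delta GT\Big(3+\frac Dr\Big).$$
If $\delta=\sqrt n\,T^{-1/4}<r$, this is $O\big((\sqrt nT^{3/4}+\sqrt{\bar dT})\sqrt{V_p+1}\big)$ for each $p\in[1,2)$.

The corresponding delay terms of Wan et al. (2023) are $\sqrt{dT}$ in general and $(n\bar d)^{1/3}T^{2/3}$ for in-order feedback. Both are at least $\sqrt{\bar dT}$ when $\bar d\le T$. By Theorem 3, the first term of our bound is unavoidable. We do not claim that the delay-free terms are optimal.

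## 4 Theoretical Analysis

We prove the results in the order in which they were stated.

### 4.1 Proof of Lemma 1

Part 1 follows by rescaling $\nu$, since $\min\{1,\sqrt x\}\le\min\{1,\sqrt{cx}\}\le\sqrt c\min\{1,\sqrt x\}$.

For the lower bounds in parts 2 and 3, take $\nu_\tau=N/T$. Every window is nonempty, which gives part 2. Under a constant delay $d\le T$, at least $T/2$ windows have length at least $d/2$, so $W(N)\ge\frac T2\min\{1,\sqrt{dN/(2T)}\}$. This gives part 3.

For the upper bound in part 2, $W(N)\le T$ is immediate. Let $\phi_t=\mathbf 1_{I_t}/\sqrt{\nu(I_t)}\in L^2(\nu)$, with $\phi_t=0$ if $\nu(I_t)=0$. Then
$$\sum_t\sqrt{\nu(I_t)}=\Big\langle\mathbf 1,\sum_t\phi_t\Big\rangle_{L^2(\nu)}\le\sqrt N\,\Big\|\sum_t\phi_t\Big\|_{L^2(\nu)}.$$
The square of the last norm is at most the number of ordered pairs of intersecting windows. This number is at most $T+2\sum_t(d_t-1)\le2\bar dT$.

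For part 4, partition $[T]$ greedily: start a new interval at $t$ whenever $\|u_s-u_t\|>\epsilon$ for some $s$ in the current interval. This produces at least $N_u(\epsilon)-1$ pairs $s_1<t_1\le s_2<t_2\le\cdots$ with $\|u_{s_i}-u_{t_i}\|>\epsilon$, which proves the first inequality. The second follows from $(x/D)^p\le x/D$ on $[0,D]$ and the triangle inequality. ∎

### 4.2 Proof of Theorem 1

For the analysis, all rounds still open at the end of round $T$ are closed at that moment, with their true feedback as in step 5. Call a round *used* if it is closed with its true feedback, and *skipped* otherwise. A skipped round is either never opened or closed in step 3.

Outside the proof of Lemma 2, $a_k$ denotes the final price, so $\sum_ka_k=\Gamma_T$. A skipped round has $a_k=1/2$. A used round is closed in round $\tau_k=\max I_k$ with $m_k=1/a_k$. For each closed round $k$, let $(\kappa_k,\bar y_k,\bar w_k)$ be the state of the pool between the pour and the update (4).

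**Lemma 2.**

1. Every deposit has mass greater than $2$, and at most $\Gamma_T/(2N)$ rounds are open at any time.
2. If round $k$ is opened, then $k>4N$ and $\kappa_k\ge\sigma\sqrt{k/N}+2\ge2\sigma+2$. Consequently $|b-1/m_k|\le\kappa_k/2$ in (4), and $\sum_{k\text{ used}}\sigma^2/\kappa_k\le2\sigma\sqrt{NT}$.
3. $\Gamma_T\le7\,W(N)$.

For a point $x\in\mathcal B$, define
$$\Phi(x)=\frac\kappa2\|y-x\|^2+\sum_{k\in\mathcal O}\frac{m_k}2\|z_k^N-x\|^2.$$
The total mass never exceeds $\mu_T$, so $0\le\Phi(x)\le2\mu_T$. Opening a round does not change $\Phi$. If pouring a mass $m$ located at $z$ moves the pool from $y$ to $\bar y$, then
$$\kappa\|y-x\|^2+m\|z-x\|^2=(\kappa+m)\|\bar y-x\|^2+\kappa\|y-\bar y\|^2+m\|z-\bar y\|^2.\tag{6}$$
Hence step 2 raises $\Phi(x)$ by at most $(\mu_t-\mu_{t-1})/2$, and a pour from a deposit lowers it by at least $\frac m2\|z-\bar y\|^2$. In particular, step 3 never raises it.

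Consider the closing of a used round $k$. Projection is nonexpansive, so the gradient step changes $\Phi(x)$ by at most $-\langle\hat h_k,\bar y_k-x\rangle+\sigma^2/(2\kappa_k)$. Moreover,
$$\langle h_k,z_k^N-\bar y_k\rangle\le\frac{m_k}2\|z_k^N-\bar y_k\|^2+\frac{a_k}2.$$
The pour and the gradient step together therefore change $\Phi(v_{\tau_k})$ by at most
$$-\langle h_k,z_k^N-v_{\tau_k}\rangle+\frac{a_k}2+\frac{\sigma^2}{2\kappa_k}-\langle\hat h_k-h_k,\bar y_k-v_{\tau_k}\rangle.\tag{7}$$

Now follow $\Phi(v_t)$ through the rounds. It starts at zero and stays nonnegative. Each change of comparator raises it by at most $2\mu_T$, and step 2 adds at most $\mu_T/2$ in total. These increases sum to at most $2N\mu_T=2\Gamma_T+2\sigma\sqrt{NT}$. Summing (7) and using Lemma 2(2), we get
$$\sum_{k\text{ used}}\langle h_k,z_k^N-v_{\tau_k}\rangle\le2\Gamma_T+\sum_{k\text{ used}}\frac{a_k}2+3\sigma\sqrt{NT}+\mathcal E.$$

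If $k$ is used and $v_{\tau_k}\ne v_k$, then $k$ is open at a moment when the comparator changes. By Lemma 2(1), there are at most $\Gamma_T/2$ such rounds. Replacing $v_{\tau_k}$ by $v_k$ thus costs at most $\Gamma_T$. Finally, each skipped round contributes at most $2=4a_k$ to the regret.

The total is at most $7\Gamma_T+3\sigma\sqrt{NT}+\mathcal E$, and Lemma 2(3) finishes the proof. ∎

### 4.3 Proof of Lemma 2

The mass of a deposit is the reciprocal of a price below $1/2$. The total mass of the deposits increases only in step 4, after which it is at most $\Gamma_t/N$ by (5). Since $\Gamma_t$ is nondecreasing, part 1 follows. It also follows that $\kappa\ge\sigma\sqrt{t/N}$ from step 2 of round $t$ onward.

If round $k$ is opened, then (5) gives $2<\Gamma_k/N\le k/(2N)$, so $k>4N$. When $k$ is closed, its deposit adds more than $2$ to the pool, which gives the bound on $\kappa_k$. The rest of part 2 follows from $|b-1/m_k|\le\sigma+1/2$ and $\sum_{k\le T}k^{-1/2}\le2\sqrt T$.

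For part 3, consider step 1 of round $t$ and put $\Gamma(\nu)=\sum_{k\le t}a_k(\nu)$. Then $\Gamma(0)=\Gamma_{t-1}$ and $\Gamma_t=\Gamma(\nu_t)\le\sqrt2\,\Gamma(\nu_t/2)$. By minimality, (5) fails at $\nu=\nu_t/2$. For this $\nu$, every index on the left side of (5) satisfies
$$a_k(\nu)-a_k(0)=\frac\nu{a_k(\nu)+a_k(0)}\ge\frac\nu{2a_k(\nu)}.$$
Summing over these indices gives
$$\Gamma_t-\Gamma_{t-1}\ge\frac{\nu_t}4\cdot\frac{\Gamma(\nu_t/2)}N\ge\frac{\nu_t\Gamma_t}{4\sqrt2N}.$$

Let $t_0$ be the first round with $\Gamma_{t_0}\ge\Gamma_T/2$. Set $\nu'_t=\nu_t$ for $t\ge t_0$, and $\nu'_t=0$ otherwise. The last display gives $\nu'([T])\le8\sqrt2N\le12N$.

The square of the price of round $k$ changes only in rounds $t\in I_k$, and then by at most $\nu_t$. From round $t_0$ onward, this price therefore grows by at most $\min\{1,\sqrt{\nu'(I_k)}\}$. Hence
$$\Gamma_T/2\le\Gamma_T-\Gamma_{t_0-1}\le W(12N)\le\sqrt{12}\,W(N),$$
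and $2\sqrt{12}<7$. ∎

### 4.4 Proof of Theorem 2

We first compare the meta-algorithm with each expert.

**Lemma 3.** For every $N\in\mathcal H$,
$$\sum_{t=1}^T\langle h_t,z_t-z_t^N\rangle\le112\,W(N)+9\sigma\sqrt{NT}+48\,W(1)+8\sigma\sqrt T+\mathcal E.$$

Let $v\in\mathcal B^T$ have at most $S\le T$ pieces, and choose $N\in\mathcal H$ with $S\le N<2S$. Theorem 1, Lemma 3 and Lemma 1(1) give
$$\sum_{t=1}^T\langle h_t,z_t-v_t\rangle\le276\,W(S)+25\sigma\sqrt{ST}+\mathcal E.\tag{8}$$
With full information, the right side is at most $301\,W(S)$ by Lemma 1(2). The next lemma extends such a bound to all comparators.

**Lemma 4.** Let $\Lambda$ be an affine function on $(\mathbb R^n)^T$. Let $F\ge0$ be nondecreasing, with $F(2S)\le\sqrt2F(S)$. Suppose that $\Lambda(v)\le F(S)$ whenever $v\in\mathcal B^T$ has at most $S\le T$ pieces. Then every $u\in\mathcal K^T$ satisfies
$$4D\,\Lambda\Big(\frac u{4D}\Big)\le9.5\int_0^DF(N_u(\epsilon))\,d\epsilon.$$

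It remains to account for the projection. Put $x'_t=4Dz_t$. Optimality of the projection gives $\langle e_t,x_t-u_t\rangle\ge0$, so $\langle e_t,x'_t-u_t\rangle\ge\|x'_t-x_t\|$. Therefore
$$\langle g_t,x_t-u_t\rangle\le\langle g_t,x'_t-u_t\rangle+G\|x'_t-x_t\|\le2G\cdot4D\,\Big\langle h_t,z_t-\frac{u_t}{4D}\Big\rangle,\tag{9}$$
where $h_t=(g_t+Ge_t)/(2G)$ has norm at most $1$.

By convexity, $\mathrm{DR}(u)$ is at most the sum of the left sides of (9). Apply Lemma 4 with $\Lambda(v)=\sum_t\langle h_t,z_t-v_t\rangle$ and $F=301\,W$. The theorem follows because $2\cdot9.5\cdot301<6000$. ∎

### 4.5 Proof of Lemma 3

Fix an expert $E^N$. Put $b_k^N=\frac12\langle h_k,z_k-z_k^N\rangle\in[-1,1]$, and define $\hat b_k^N$ in the same way from $\hat h_k$. We track
$$Z^N=\kappa w+\sum_{k\in\mathcal O}m_kw_k^N,\qquad L^N=\kappa\ln w+\sum_{k\in\mathcal O}m_k\ln w_k^N.$$
Both start at zero, and neither changes when a round is opened. At all times $L^N\le Z^N$ and $Z^N\ge0$. We use the inequality $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$.

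Let $\psi(x)=x-1-\ln x\ge0$. If pouring a mass $m$ of weight $w'$ changes the weight of the pool from $w$ to $\bar w$, then (3) gives
$$\kappa w+mw'-(\kappa+m)\bar w=\bar w\big(\kappa\psi(w/\bar w)+m\psi(w'/\bar w)\big).\tag{10}$$
Thus step 2 raises $Z^N$ by at most $\mu_T^N$ in total, where the superscript indicates the expert. A pour from a deposit lowers $Z^N$ by at least $m\bar w\psi(w'/\bar w)$. No pour changes $L^N$.

**Upper bound on $Z^N$.** Consider $\mathrm{Close}(k,\cdot,b)$, and write $m=m_k>2$. For $\beta\in[-1,1]$, the concave function $x\mapsto(1-x)\beta-m\psi(x)$ is maximized at $x=m/(m+\beta)$. Its maximum is $\beta-m\ln(1+\beta/m)\le1/m$. Taking $x=w_k^N/\bar w_k$, we see that the closing changes $Z^N$ by at most
$$\bar w_k\big(-m\psi(x)+b-1/m\big)\le w_k^N\beta+\bar w_k(b-\beta).$$
For a used round, take $\beta=b_k^N$. The change is then at most
$$w_k^Nb_k^N+\tfrac12\big\langle\hat h_k-h_k,\ \bar w_k(z_k-z_k^N)\big\rangle.\tag{11}$$
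(The same inner product without the factor $\bar w_k$ appears below, and we count it as a residual term of the same kind.) For a round closed in step 3, take $\beta=b=-1$. The change is at most $-w_k^N\le w_k^Nb_k^N$. A round that is never opened has $w_k^N=0$. At the end, therefore,
$$Z^N\le\mu_T^N+\sum_kw_k^Nb_k^N+\mathcal E.$$

The definition of $z_k$ gives $\sum_Nw_k^Nb_k^N=0$ for every $k$. Lemma 2(3) and Lemma 1(1) give $\mu_T^N\le(7W(1)+\sigma\sqrt T)/\sqrt N$, and $\sum_{N\in\mathcal H}N^{-1/2}<3.42$. Only finitely many experts open a round. Summing over all experts, we conclude that each of them satisfies
$$Z^N\le24\,W(1)+4\sigma\sqrt T+\mathcal E.$$

**Lower bound on $L^N$.** By Lemma 2(2), a closing changes $L^N$ by
$$\kappa_k\ln\Big(1+\frac{b-1/m}{\kappa_k}\Big)\ge b-\frac1m-\frac{(b-1/m)^2}{\kappa_k}.$$
For a used round, this is at least $\hat b_k^N-a_k-9\sigma^2/(4\kappa_k)$. For a round closed in step 3, it is at least $-3$, because $\kappa_k\ge4$. A round that is never opened contributes $0$. Every skipped round thus contributes at least $b_k^N-4=b_k^N-8a_k$. Summing and using Lemma 2(2),
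$$\sum_kb_k^N\le L^N+8\Gamma_T+\tfrac92\sigma\sqrt{NT}+\mathcal E.$$
Now use $L^N\le Z^N$ and $\Gamma_T\le7W(N)$, and multiply by $2$. ∎

### 4.6 Proof of Lemma 4

Let $\epsilon_j=2^{-j}D$ for $j\ge0$. Take a partition attaining $N_u(\epsilon_j)$, and let $u^j$ equal, on each of its intervals, the first value of $u$ in that interval. Then $\|u_t^j-u_t\|\le\epsilon_j$, the sequence $u^0$ is constant, and $u^j=u$ for large $j$.

Define $v^0=u^0/D$, and $v^j=(u^j-u^{j-1})/(3\epsilon_j)$ for $j\ge1$. These sequences lie in $\mathcal B^T$. For $j\ge1$, the sequence $v^j$ has at most $\min\{T,2N_u(\epsilon_j)\}$ pieces. Moreover,
$$\frac u{4D}=\frac14v^0+\sum_{j\ge1}\frac{3\epsilon_j}{4D}v^j,$$
and the coefficients sum to one. Since $\Lambda$ is affine,
$$4D\,\Lambda\Big(\frac u{4D}\Big)\le DF(1)+3\sqrt2\sum_{j\ge1}\epsilon_jF(N_u(\epsilon_j)).$$
By monotonicity, $\epsilon_jF(N_u(\epsilon_j))\le2\int_{\epsilon_{j+1}}^{\epsilon_j}F(N_u(\epsilon))\,d\epsilon$ and $DF(1)\le\int_0^DF(N_u(\epsilon))\,d\epsilon$. Finally, $1+6\sqrt2<9.5$. ∎

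### 4.7 Proof of Theorem 3

The main step is to find one random sequence that is hard for every number of pieces.

**Lemma 5.** For every delay sequence, there is a random vector $\xi\in[-1,1]^T$ such that:

1. each $\xi_t$ has mean zero and is independent of $(\xi_k)_{k+d_k-1<t}$;
2. for every integer $N\ge1$, some random $v\in\{-1,1\}^T$ with at most $N$ pieces, defined on the same probability space, satisfies $\mathbb E\sum_t\xi_tv_t\ge W(N)/43$.

The set $\mathcal K$ contains a segment $\{c+se:|s|\le D/2\}$ with $\|e\|=1$. Let $f_t(x)=-G\xi_t\langle e,x-c\rangle$. By Lemma 5(1), every algorithm has $\mathbb Ef_t(x_t)=0$, even if its feedback consists of entire functions.

Replacing $\mathcal N$ by $\min\{\mathcal N,T\}$ changes neither side of the theorem, so assume $\mathcal N\le T$. Put $\epsilon_0=D$ and $\epsilon_j=\sup\{\epsilon:\mathcal N(\epsilon)\ge2^{j+1}\}$ for $j\ge1$, with $\sup\emptyset=0$. This sequence is nonincreasing and eventually zero. Let $v^j$ be given by Lemma 5(2) for $N=2^j$, and define
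$$u_t=c+e\sum_{j\ge0}\frac{\epsilon_j-\epsilon_{j+1}}2\,v_t^j\in\mathcal K.$$

We check that $N_u\le\mathcal N$. This is clear at $\epsilon=D$, so let $\epsilon_{j+1}\le\epsilon<\epsilon_j$. On any interval where $v^0,\dots,v^j$ are all constant, $u$ varies by at most $\epsilon_{j+1}\le\epsilon$. If $j=0$, one such interval covers $[T]$. If $j\ge1$, at most $2^{j+1}\le\mathcal N(\epsilon)$ of them do.

For $\epsilon>\epsilon_{j+1}$ we have $\mathcal N(\epsilon)<2^{j+2}$, and hence $W(\mathcal N(\epsilon))\le2W(2^j)$. Therefore
$$\mathbb E\,\mathrm{DR}(u)\ge\frac G{86}\sum_{j\ge0}(\epsilon_j-\epsilon_{j+1})W(2^j)\ge\frac G{172}\int_0^DW(\mathcal N(\epsilon))\,d\epsilon.\qquad∎$$

### 4.8 Proof of Lemma 5

We select a sparse set of scales and show that they are served by nearly disjoint sets of rounds. Each set is then driven by its own Brownian motion.

**Selecting the scales.** Let $N_0=1$. As long as $4W(N_i)\le T$, let $N_{i+1}$ be the smallest real $x\ge N_i$ with
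$$W(x)\ge4W(N_i)\qquad\text{and}\qquad\frac{W(x)}{\sqrt x}\le\frac{W(N_i)}{4\sqrt{N_i}}.$$
It exists because $W$ is continuous and $W(x)=T$ for $x\ge T$. The process stops at some $N_m$. We claim that for every $N\ge1$, some $i$ satisfies
$$W(N_i)\min\{1,\sqrt{N/N_i}\}\ge W(N)/4.\tag{12}$$

If $N\ge N_m$, take $i=m$, since $W(N)\le T<4W(N_m)$. Otherwise $N_j\le N<N_{j+1}$ for some $j$. If $W(N)<4W(N_j)$, take $i=j$. If not, the first defining condition of $N_{j+1}$ holds throughout $[N,N_{j+1})$, so the second fails there. Continuity and Lemma 1(1) then give
$$\frac{W(N_{j+1})}{\sqrt{N_{j+1}}}\ge\frac{W(N_j)}{4\sqrt{N_j}}\ge\frac{W(N)}{4\sqrt N},$$
and we take $i=j+1$.

**Assigning rounds to scales.** Let $\nu^i$ attain $W(N_i)$ in (1), and put $p_t^i=\min\{1,\sqrt{\nu^i(I_t)}\}$. For $i<m$, let $q_i=\sqrt{N_{i+1}/N_i}$ and $A_i=\{t:q_ip_t^i\ge1\}$. Let $A_m=\{t:p_t^m>0\}$.

For $i<m$, the vector $q_i^2\nu^i$ is feasible for $W(N_{i+1})$, so
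$$|A_i|+q_i\sum_{t\notin A_i}p_t^i\le W(N_{i+1})\le\frac{q_iW(N_i)}4.$$
This has two consequences. First, $\sum_{t\notin A_i}p_t^i\le W(N_i)/4$, which also holds trivially for $i=m$. Second, the geometric growth of $W(N_i)$ gives, for every $i\le m$,
$$\sum_{j\le i-2}|A_j|\le\sum_{j\le i-1}W(N_j)\le W(N_i)/3.$$
Let $Q_i=A_i\setminus\bigcup_{j\le i-2}A_j$. Since $p_t^i\le1$, we obtain
$$\sum_{t\in Q_i}p_t^i\ge\frac5{12}W(N_i).\tag{13}$$
Each round $t$ belongs to at most two of these sets. Indeed, if $j$ is the least index with $t\in A_j$, then only $Q_j$ and $Q_{j+1}$ can contain $t$.

**Constructing $\xi$.** Let $B^0,\dots,B^m$ be independent standard Brownian motions, and put $\theta_t^i=\sum_{\tau<t}\nu_\tau^i$. Define
$$\xi_t=\frac12\sum_{i:\ t\in Q_i}\operatorname{sign}\Big(B^i\big(\theta_t^i+(p_t^i)^2\big)-B^i(\theta_t^i)\Big)\in[-1,1].$$
If $k+d_k-1<t$, then $\theta_k^i+(p_k^i)^2\le\theta_k^i+\nu^i(I_k)\le\theta_t^i$ for every $i$. All such $\xi_k$ are therefore determined by the paths $B^i$ up to the times $\theta_t^i$. Independence and symmetry of Brownian increments give part 1.

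**Constructing $v$.** Given $N$, choose $i$ as in (12). Put $\ell=\max\{1,N_i/N\}$ and $j_t=\min\{\lfloor\theta_t^i/\ell\rfloor,N-1\}$, and define
$$v_t=\operatorname{sign}\big(B^i((j_t+2)\ell)-B^i(j_t\ell)\big).$$
The index $j_t$ is nondecreasing and takes at most $N$ values, so $v$ has at most $N$ pieces.

Since $\theta_t^i\le N_i\le N\ell$ and $(p_t^i)^2\le\ell$, the interval $[\theta_t^i,\theta_t^i+(p_t^i)^2]$ lies inside $[j_t\ell,(j_t+2)\ell]$. For $t\in Q_i$, the increments of $B^i$ over these two intervals thus have correlation $p_t^i/\sqrt{2\ell}$.

By Sheppard's formula, centered jointly Gaussian variables $X,Y$ with correlation $\rho\ge0$ satisfy $\mathbb E[\operatorname{sign}X\operatorname{sign}Y]=\frac2\pi\arcsin\rho\ge\frac2\pi\rho$. The other Brownian motions are independent of $v$ and contribute zero. Using (13) and then (12),
$$\mathbb E\sum_t\xi_tv_t\ge\frac1{\pi\sqrt{2\ell}}\sum_{t\in Q_i}p_t^i\ge\frac5{48\sqrt2\,\pi}W(N)\ge\frac{W(N)}{43}.\qquad∎$$

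### 4.9 Proof of Corollary 1

The condition $V_p\le V$ says exactly that $N_u(xD)\le1+Vx^{-p}$ for all $x\in(0,1]$. By Theorems 2 and 3, the minimax dynamic regret over this class is within universal constant factors of
$$GD\int_0^1W(1+Vx^{-p})\,dx.$$
The integrand lies between $W(V+1)$ and $x^{-p/2}W(V+1)$. Together with Lemma 1(2), this proves part 1.

For part 2, let $\gamma=\bar dV/T\le1$. We use Lemma 1(2) for the upper bound, and Lemma 1(3) with the constant delay $\lfloor\bar d\rfloor$ for the lower bound. Since $V\ge1$, the worst-case integral is of order
$$T\int_0^1\min\{1,\sqrt\gamma\,x^{-p/2}\}\,dx=T\Big(\gamma^{1/p}+\sqrt\gamma\int_{\gamma^{1/p}}^1x^{-p/2}dx\Big).$$
This is of order $T\sqrt\gamma$, $T\sqrt\gamma\ln(e/\gamma)$ and $T\gamma^{1/p}$ in the three cases.

For part 3, sufficiency follows from $W(N_u(xD))\le\varphi(x)^{-1/2}W(V_\varphi+1)$. For necessity, take $d_t=1$ and the class $V_\varphi\le1$. Theorem 3 gives regret at least $\frac{GD\sqrt T}{172}\int_0^1\min\{\sqrt T,\varphi(x)^{-1/2}\}\,dx$. As $T\to\infty$, this integral increases to $\int_0^1\varphi(x)^{-1/2}dx$, which must therefore be finite. ∎

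### 4.10 Proof of Theorem 4

Let $\hat f_t(x)=\mathbb E_{s\sim\mathcal B}f_t(x+\delta s)$. We use the following standard facts (Flaxman et al., 2005, Lemma 1; Hazan, 2016, Lemma 2.6). On $\mathcal K_\delta$, the function $\hat f_t$ is convex, differs from $f_t$ by at most $\delta G$, and has gradients of norm at most $G$. Moreover, $\nabla\hat f_t(x)=\mathbb E[\frac n\delta f_t(x+\delta s)s]$ for $s$ uniform on the unit sphere.

Put $u'_t=(1-\delta/r)u_t\in\mathcal K_\delta$, so that $N_{u'}\le N_u$. These facts give
$$f_t(\hat x_t)-f_t(u_t)\le\langle\nabla\hat f_t(x_t),x_t-u'_t\rangle+\delta G(3+D/r).$$
Let $h_t=(\nabla\hat f_t(x_t)+Ge_t)/(2G)$. Then $\|h_t\|\le1$ and $\|\hat h_t\|\le\sigma$. Inequality (9) holds with $\nabla\hat f_t(x_t)$ and $u'_t$ in place of $g_t$ and $u_t$.

We next show that the residual in (8) has mean zero for each fixed $v$. Up to constant factors, its terms have the form $\langle\hat h_k-h_k,q\rangle$, where $q$ is $\bar y_k-v_{\tau_k}$, $\bar w_k(z_k-z_k^N)$ or $z_k-z_k^N$ for some expert. These vectors are bounded, since every weight is at most $(3/2)^T$.

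The prices, the masses and the order of operations depend only on the delays, so they are deterministic. By induction over the operations, every $z_t$ with $t\le\tau_k$, and every state held by an expert before it uses $\hat h_k$, is a function of $(s_j)_{j\ne k}$. Conditioning on these variables fixes $q$ and $x_k$, and gives $\hat h_k$ the mean $h_k$. Hence $\mathbb E\mathcal E=0$.

By (8) and Lemma 1(2), Lemma 4 now applies to $\Lambda(v)=\mathbb E\sum_t\langle h_t,z_t-v_t\rangle$ with
$$F(S)=301\,W(S)+\frac{25\,nM}{\delta G}\sqrt{ST}.$$
Applying it to $u'$ and combining with (9) proves the first bound. The second follows from $N_u(xD)\le(V_p+1)x^{-p}$ and Lemma 1(2). ∎

## 5 Conclusion

We have shown that the minimax dynamic regret of delayed OCO is $\Theta(G\int_0^DW(\mathcal N(\epsilon))\,d\epsilon)$ for every delay sequence and every variation profile $\mathcal N$, and that one algorithm attains it without knowing either. The square-root rate previously known for the path-length extends to the weak $p$-variation exactly when $p<2$. With bandit feedback, the delays add only their full-information cost. Our algorithms rely on time-stamps, and the delay-free part of our bandit bound retains the $T^{3/4}$ rate of the one-point estimator.
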